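# A Short Proof of the Dominance Test of the Naive Credal Classifier 2

Claude

*Autonomous unpublished manuscript*

## Abstract

The naive credal classifier 2 (NCC2) compares two classes by minimizing their posterior odds over a set of priors and over all completions of the non-ignorable missing data. Corani and Zaffalon (2008) proved that this problem reduces exactly to polynomially many convex problems in one variable. We give a shorter, self-contained proof of their theorem. It keeps the prior weights of the two classes as separate variables, and writes each logarithmic derivative of the odds as a sum of terms of one sign. This single computation yields the reduction to one variable, strict convexity and the behavior at the boundary. It needs no second derivative and no distinction between types of features. We also show that the number of convex problems can be made linear, rather than quadratic, in the number of values per feature.

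**Keywords:** naive credal classifier, imprecise Dirichlet model, missing values, credal dominance, log-convexity

## 1. Introduction

Why can a naive classifier be checked efficiently against infinitely many priors and exponentially many completions of its data?

The first answer came with the *naive credal classifier* of Zaffalon (2001), whose priors are built on the *imprecise Dirichlet model* (Walley, 1996). Zaffalon reduced the comparison of two classes to the minimization of a convex function of one variable. He treated missing values in the learning set by passing to the least favorable completion, as did Ramoni and Sebastiani (2001).

Corani and Zaffalon (2008), henceforth CZ, extended this to NCC2. Here some values are *missing at random* (MAR) and are ignored. The others are lost through an unknown process and must be completed in every possible way, both in the learning set and in the instance to classify. The main result of CZ is their Theorem 7, which builds on their Theorems 3, 5 and 6 and gives an exact polynomial procedure for the resulting test.

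We know of no other proof of the full result. Related treatments concern different problems. Cano et al. (2007) and Corani and Benavoli (2010) restrict the set of priors. Bian et al. (2024) range over completions of the learning set, but use relative frequencies and a complete instance. Detavernier and De Bock (2026) perturb the local distributions of naive Bayes independently of one another. In NCC2, by contrast, the prior weight of a class enters all of its local distributions at once, and this coupling is the main difficulty.

CZ handle the coupling in three separate arguments. They first eliminate the weight of one class. They then prove convexity from the second logarithmic derivative, in three cases that depend on which types of features are present. Finally, a further case analysis determines when divergent terms of opposite signs cancel at the boundary.

In this paper one identity replaces all three arguments. After fixing a notation common to all features in Section 2, we state the identity and the theorem in Section 3. Section 4 compares the two proofs and works out an example. The use of logarithmic derivatives, of extreme counts and priors, and of a partition by crossing points is taken from the works above. Our contribution is the grouping of terms in Lemma 2 and the simplifications that follow from it.

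## 2. Setup

The class takes values in a finite set $\mathcal C$, and feature $i$ in a finite set $\mathcal A_i$. Each of these sets has at least two elements.[^1] We are given $N$ learning units with observed classes, and one instance to classify.

Every feature entry, in the learning set or in the instance, is either *ignored* or carries a non-empty set of *candidates*. A MAR missing entry is ignored. An observed entry has one candidate. A non-MAR missing entry has all of $\mathcal A_i$ as candidates. A *completion* freely selects one candidate for each entry that is not ignored. This covers the setting of CZ, including features that are MAR only in learning or only in testing.

Number the features so that those not ignored in the instance are $1,\dots,m$, and let $V_1,\dots,V_m$ be their candidate sets there. We write $\mathbf a\in V_1\times\dots\times V_m$ for a completion of the instance and $d$ for a completion of the learning set.

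Let $n(c)$ be the number of learning units of class $c$. Among these, let $n_i(c)$ count the units whose $i$-th entry is not ignored, and let $n_i^d(a,c)$ count those in which $d$ gives that entry the value $a$. Only the last count depends on $d$.

### 2.1 The Priors and the Test of Dominance

Given the chances $\vartheta$, the units are independent. A unit has class $c$ with chance $\vartheta_c$. Given $c$, its features are independent, and feature $i$ equals $a$ with chance $\vartheta_{i,a|c}$. Ignored entries are summed out.

Fix $s>0$. Under the prior indexed by $t$, the vectors $(\vartheta_c)_c$ and $(\vartheta_{i,a|c})_a$ are independent and Dirichlet, with parameters $(st(c))_c$ and $(st_i(a,c))_a$. The index $t$ ranges over all strictly positive solutions of
$$\sum_c t(c)=1,\qquad \sum_{a\in\mathcal A_i}t_i(a,c)=t(c)\quad\text{for all } i,c.$$

For distinct classes $c'$ and $c''$, define
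$$\rho(\mathbf a):=\min_d\,\inf_t\frac{P_t(c'\mid d,\mathbf a)}{P_t(c''\mid d,\mathbf a)},\qquad \rho:=\min_{\mathbf a}\rho(\mathbf a).\tag{1}$$
NCC2 declares that $c'$ *dominates* $c''$ when $\rho>1$. This criterion is motivated by the conservative inference rule (Zaffalon, 2005). Computing $\rho$ is Problem (8) of CZ.

## 3. Deriving the NCC2 Procedure

We begin with a single prior and then turn to the minimizations in (1). All proofs are in Appendix B.

### 3.1 A Single Prior and a Single Completion

**Lemma 1** *Up to a positive factor that does not depend on $c$,*
$$P_t(c\mid d,\mathbf a)\ \propto\ [n(c)+st(c)]\prod_{i=1}^m\frac{n_i^d(a_i,c)+st_i(a_i,c)}{n_i(c)+st(c)}.$$

### 3.2 The Odds as a Function of Two Weights

Abbreviate
$$p:=n(c'),\quad p_i:=n_i(c'),\qquad q:=n(c''),\quad q_i:=n_i(c'').$$
The *lower count* $u_i(a)$ is the number of units of class $c'$ whose $i$-th entry has $a$ as its only candidate. The *upper count* $v_i(a)$ is the number of units of class $c''$ whose $i$-th entry has $a$ among its candidates. When $\mathbf a$ is fixed, we write $u_i$ and $v_i$ for $u_i(a_i)$ and $v_i(a_i)$. By definition,
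$$0\le u_i\le p_i\le p,\qquad 0\le v_i\le q_i\le q.\tag{2}$$

Let $x,y>0$ stand for the prior weights $st(c'')$ and $st(c')$, and put
$$F_{\mathbf a}(x,y):=\frac{p+y}{q+x}\prod_{i=1}^m\left[\frac{u_i}{p_i+y}\cdot\frac{q_i+x}{v_i+x}\right],\qquad h_{\mathbf a}(x):=F_{\mathbf a}(x,s-x).\tag{3}$$
A feature that is non-MAR in learning has $p_i=p$ and $q_i=q$. Hence $h_{\mathbf a}$ is the objective in Expression (15) of CZ, with $m=k+r'$ in their notation.

Call $\mathbf a$ *regular* if $m\ge1$ and every $u_i$ is positive. The following identity is the heart of the proof.

**Lemma 2** *If $\mathbf a$ is regular, then $\partial_x\ln F_{\mathbf a}=-\alpha(x)$ and $\partial_y\ln F_{\mathbf a}=-\beta(y)$, where*
$$\begin{aligned}
\alpha(x)&:=\frac1{q+x}+\sum_{i=1}^m\frac{q_i-v_i}{(v_i+x)(q_i+x)},\\
\beta(y)&:=\frac{p-p_1}{(p_1+y)(p+y)}+\sum_{i=2}^m\frac1{p_i+y}.
\end{aligned}\tag{4}$$
*The function $\alpha$ is strictly decreasing. The function $\beta$ is non-increasing and satisfies $0\le\beta\le m$.*

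The sign of $\beta$ tells us to give $c'$ all the weight not given to $c''$. Along the resulting line $y=s-x$, the logarithmic derivative
$$\varphi(x):=(\ln h_{\mathbf a})'(x)=\beta(s-x)-\alpha(x)\tag{5}$$
is increasing, which gives convexity.

### 3.3 The Test with Incomplete Data

The procedure of CZ is recalled in Figure 1.[^2]

> 1. Cut $(0,s)$ into open intervals at those of the points
> $$\frac{u_i(b)v_i(a)-u_i(a)v_i(b)}{u_i(a)-u_i(b)}\qquad\big(1\le i\le m;\ a,b\in V_i;\ u_i(a)\ne u_i(b)\big)$$
> that lie inside it.
> 2. For each interval $I$, with midpoint $x_I$, form $\mathbf a^I$ by choosing each $a_i^I\in V_i$ to minimize $u_i(a)/[v_i(a)+x_I]$.
> 3. Return $\min_I\inf_{x\in I}h_{\mathbf a^I}(x)$, finding each infimum by Theorem 3(b).

Figure 1: Computation of $\rho$.

In the next statement, values at $0$ and $s$ are one-sided limits.

**Theorem 3** (Corani and Zaffalon, 2008)

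*(a) For every $\mathbf a$, we have $\rho(\mathbf a)=\inf_{0<x<s}h_{\mathbf a}(x)$.*

*(b) Let $0\le l<r\le s$. If some $u_i=0$, then $h_{\mathbf a}$ vanishes identically. If $m=0$, its infimum on $(l,r)$ is $h_{\mathbf a}(r)$. Otherwise $\ln h_{\mathbf a}$ and $h_{\mathbf a}$ are strictly convex, and*
$$\inf_{l<x<r}h_{\mathbf a}(x)=\begin{cases}
h_{\mathbf a}(l)&\text{if }\varphi(l)\ge0,\\
h_{\mathbf a}(r)&\text{if }\varphi(r)\le0,\\
h_{\mathbf a}(x^*)&\text{otherwise,}
\end{cases}$$
*where $x^*$ is the unique zero of $\varphi$ in $(l,r)$. Moreover, $\varphi(s)$ is finite. The value $\varphi(0)$ is $-\infty$ if $q=0$ or if $v_i=0<q_i$ for some $i$, and it is finite in all other cases.*

*(c) The procedure of Figure 1 returns $\rho$.*

The procedure solves at most $K:=1+\sum_i\binom{|V_i|}2$ problems in one variable, and each evaluation of $\varphi$ or $h_{\mathbf a}$ takes $O(m)$ operations. Appendix A gives a sharper account of the cost.

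## 4. Discussion

### 4.1 Comparison with the Earlier Proof

Lemma 1 is Theorem 3 of CZ, and we prove it by the same standard conjugacy argument. Parts (a) and (b) of our Theorem 3 contain their Theorems 5 and 6 together with their Lemmas 4, 8 and 9. Part (c) is their Theorem 7. The analytic steps compare as follows.

| Step | Argument in CZ | Argument here |
|---|---|---|
| Reduction to one variable | Monotonicity in $t(c')$, asserted within Lemma 4 | $\beta\ge0$ |
| Strict convexity | Lemma 8: six groups of terms in the second derivative, compared in three cases | $\alpha$ and $\beta$ decrease |
| Behavior at $0$ | Lemma 9: three cases, with subcases, on cancelling poles | The terms of $\alpha$ are non-negative |

The count inequalities (2) already appear in their Lemma 8, where different ones are invoked in different cases. Here they are used once, on the first derivative and before $y$ is eliminated. The case distinctions disappear because the factor $p+y$ can be paired with the denominator $p_i+y$ of any feature, whatever its type.

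### 4.2 An Illustrative Example

One might hope to simplify further by replacing the partition with a single local search. This example shows that such a search can give the wrong decision.

Take $s=1$ and seven binary features. Class $c''$ has one learning unit, with all entries $0$. Class $c'$ has four such units and a fifth equal to $(1,0,\dots,0)$. In the instance, the first entry is non-MAR missing and the others are $0$. Then (3) gives
$$\min_{\mathbf a}h_{\mathbf a}(x)=\Big(\frac5{6-x}\Big)^6\min\Big\{\frac4{1+x},\frac1x\Big\},$$
and the only cut is at $x=1/3$.

To its left, $\varphi(x)=6/(6-x)-1/(1+x)$ vanishes at $0$, so the infimum there is $4(5/6)^6\approx1.340$. To its right, $\varphi(x)=6/(6-x)-1/x$ vanishes at $6/7$, so the infimum there is $(7/6)(35/36)^6\approx0.985$. Thus $c'$ does not dominate $c''$, although the first local minimum exceeds $1$.

## 5. Conclusions

The NCC2 test is tractable for two elementary reasons. First, the counts are nested as in (2), which makes the logarithmic derivative of the odds monotone. Second, the least favorable value of each missing feature is found by comparing straight lines.

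Neither fact depends on which features are MAR, or on the sizes of the candidate sets. The proof therefore also covers the set-valued non-MAR observations proposed in Section 4.7.1 of CZ.

## Appendix A. A Coarser Partition and the Cost of the Test

Many cuts in Figure 1 are unnecessary. It is a standard fact of computational geometry that the upper envelope of $n$ lines has at most $n$ pieces. In addition, the bound $\beta\le m$ controls the error made in locating $x^*$. The next result is not needed for Theorem 3.

**Proposition 4** *Let $m\ge1$ and $J:=1+\sum_i(|V_i|-1)$. The value $\rho$ is obtained from at most $J$ of the minimizations in Theorem 3(b). Given the counts and $\varepsilon>0$, a number in $[\rho,e^\varepsilon\rho]$ can be computed in*
$$O\Big(\sum_{i=1}^m|V_i|^2+mJL\Big)$$
*arithmetic operations, where $L:=\max\{1,\lceil\log_2(ms/\varepsilon)\rceil\}$.*

CZ also locate $x^*$ numerically. They count the number of iterations as a constant and obtain the bound $O(mK)$. Under the same convention Proposition 4 implies their bound, because $J\le K$ and $\sum_i|V_i|^2\le m+4K$.

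## Appendix B. Proofs

**Proof [Lemma 1]** An ignored entry contributes the factor $\sum_a\vartheta_{i,a|c}=1$. The likelihood of $d$ is therefore
$$\prod_c\Big[\vartheta_c^{\,n(c)}\prod_{i,a}\vartheta_{i,a|c}^{\,n_i^d(a,c)}\Big].$$
Under the posterior, the vectors of chances are thus again independent and Dirichlet, with the counts added to their parameters. Hence
$$P_t(c,\mathbf a\mid d)=E_t[\vartheta_c\mid d]\prod_{i=1}^mE_t[\vartheta_{i,a_i|c}\mid d].$$
The mean of a Dirichlet coordinate is its parameter divided by the sum of the parameters. Here the sums are $N+s$ and $n_i(c)+st(c)$. The claim follows, since neither $N+s$ nor $P_t(\mathbf a\mid d)$ depends on $c$. ■

**Proof [Lemma 2]** Differentiating the logarithm of (3) gives
$$\begin{aligned}
-\partial_x\ln F_{\mathbf a}&=\frac1{q+x}+\sum_{i=1}^m\Big(\frac1{v_i+x}-\frac1{q_i+x}\Big),\\
-\partial_y\ln F_{\mathbf a}&=\Big(\frac1{p_1+y}-\frac1{p+y}\Big)+\sum_{i=2}^m\frac1{p_i+y},
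\end{aligned}$$
which is (4). By (2), each fraction in (4) has a constant non-negative numerator and a positive increasing denominator. So each is non-negative and non-increasing, and $1/(q+x)$ is strictly decreasing. Finally, $p_i\ge u_i\ge1$ gives $\beta(y)\le\sum_i1/(p_i+y)\le m$. ■

**Proof [Theorem 3]** (a) Fix $\mathbf a$ and the class weights $t(c)$, and write $x=st(c'')$ and $y=st(c')$. By Lemma 1, the odds in (1) equal
$$\frac{p+y}{q+x}\prod_{i=1}^m\left[\frac{n_i^d(a_i,c')+st_i(a_i,c')}{p_i+y}\cdot\frac{q_i+x}{n_i^d(a_i,c'')+st_i(a_i,c'')}\right].$$
In the $i$-th bracket, the first numerator is at least $u_i$ and the second denominator is at most $v_i+x$.

All these bounds can be approached together. Choose $d$ to avoid $a_i$ wherever possible in class $c'$, and to select $a_i$ wherever possible in class $c''$. These choices concern different entries. Then let $st_i(a_i,c')\to0$ and $st_i(a_i,c'')\to x$, which is allowed because $|\mathcal A_i|\ge2$. For the given class weights, the infimum of the odds is therefore $F_{\mathbf a}(x,y)$.

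Now $x$ ranges over $(0,s)$, and for each $x$ the admissible values of $y$ have supremum $s-x$. If $\mathbf a$ is regular, then $\beta\ge0$ shows that $F_{\mathbf a}$ is non-increasing in $y$. By continuity, its infimum over $y$ is $h_{\mathbf a}(x)$, as required. If some $u_i=0$, both $F_{\mathbf a}$ and $h_{\mathbf a}$ vanish. If $m=0$, both have infimum $p/(q+s)$, approached as $(x,y)\to(s,0)$.

(b) The case where some $u_i=0$ is immediate. If $m=0$, then $h_{\mathbf a}(x)=(p+s-x)/(q+x)$ is decreasing.

Let $\mathbf a$ be regular. By Lemma 2, the continuous function $\varphi(x)=\beta(s-x)-\alpha(x)$ is strictly increasing. So $\ln h_{\mathbf a}$ is strictly convex, and hence so is its exponential. The function $h_{\mathbf a}$ decreases where $\varphi<0$ and increases where $\varphi>0$, which gives the formula for the infimum.

Since $\beta$ is monotone and bounded, $\varphi(s)$ is finite, and $\varphi(0)$ is finite unless $\alpha(x)\to+\infty$ as $x\to0$. The terms of $\alpha$ are non-negative, so this happens exactly when one of them diverges. By (4), that means $q=0$, or $v_i=0<q_i$ for some $i$.

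(c) Suppose first that $u_i(a)=0$ for some $i$ and $a\in V_i$. Then $\rho=0$ by (a). Step 2 selects a value with zero lower count, so the procedure also returns $0$.

Otherwise, (3) has the form
$$h_{\mathbf a}(x)=\frac{g(x)}{\prod_{i=1}^m\ell_{i,a_i}(x)},\qquad \ell_{i,a}(x):=\frac{v_i(a)+x}{u_i(a)},$$
where $g>0$ on $(0,s)$ and $g$ does not depend on $\mathbf a$. At a given $x$, we therefore minimize over $\mathbf a$ by choosing a highest line $\ell_{i,a}$ for each $i$.

Two lines change order only where they cross, and step 1 cuts at every crossing of two lines of the same feature. The choice made at $x_I$ is thus optimal throughout $I$. By continuity, deleting the cut points does not change the infimum of any $h_{\mathbf a}$. Together with (a), this gives
$$\rho=\min_{\mathbf a}\min_I\inf_Ih_{\mathbf a}=\min_I\min_{\mathbf a}\inf_Ih_{\mathbf a}=\min_I\inf_Ih_{\mathbf a^I}.\tag{6}$$
■

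**Proof [Proposition 4]** If $u_i(a)=0$ for some $i$ and $a\in V_i$, return $0$. Otherwise fix $i$ and discard repetitions among the lines $\ell_{i,a}$. The subset of $[0,s]$ on which a given line is highest is defined by fewer than $|V_i|$ linear inequalities. It is therefore a closed interval, possibly empty, and is found in $O(|V_i|)$ operations. The intervals of positive length cover $[0,s]$ and have disjoint interiors. They thus determine at most $|V_i|-1$ cuts, which can be computed and sorted in $O(|V_i|^2)$ operations.

Merging the $m$ lists of cuts gives at most $J$ intervals. Each interval, with a completion that is optimal throughout it, is obtained in $O(m)$ operations by scanning the current positions in the lists. Equation (6) holds for this partition, since it uses only that optimality.

On each interval, apply Theorem 3(b). When $\varphi(0)$ is finite, $\varphi(0)$ and $h_{\mathbf a}(0)$ are evaluated by substitution, after deleting the zero terms in (4) and cancelling $(q_i+x)/(v_i+x)$ in (3) whenever $v_i=q_i$.

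If the minimum is at an interior point $x^*$, bisect $L$ times according to the sign of $\varphi$. The right endpoint $z$ of the final bracket satisfies $0\le z-x^*\le\varepsilon/m$. Since $\varphi(x)\le\beta(s-x)\le m$,
$$h_{\mathbf a}(x^*)\le h_{\mathbf a}(z)\le e^{m(z-x^*)}h_{\mathbf a}(x^*)\le e^\varepsilon h_{\mathbf a}(x^*).$$
Each interval costs $O(mL)$ operations, and the least of the values found lies in $[\rho,e^\varepsilon\rho]$. ■

[^1]: A feature with only one possible value contributes the factor $1$ to every probability and can be deleted. The formulas of CZ also presuppose that this has been done.

[^2]: We use the variable $x=st(c'')$ throughout, as CZ do in the proof of their Theorem 7. Their Figure 6 partitions $(0,1)$ instead. On that scale, the midpoint in its third step must be multiplied by $s$.
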